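\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\ract}{\mathbin{{\leftharpoonup}}}
\newcommand{\lact}{\mathbin{{\rightharpoonup}}}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\Ker}{\mathop{\rm Ker}}
\newcommand{\w}[1]{{\mathcal{W}(#1)}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\VZ}{V_{\mathbb{Z}}}
\newcommand{\pf}{\medskip\noindent{\sc Proof: }}

\title{State Space Realization Theorems \protect\\
For Languages and Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which languages, and more generally which formal series with
finitely many distinct coefficients, have finite Lie rank. They are those in
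the linear span of the series built from rational languages by two
operations: concatenation on the left with a rational language, and shuffle
with a commutative language in new letters. Consequently, if such a series
has any finite dimensional nonlinear realization, even a formal one, then it
has a global realization which is linear apart from one counter for each
letter. This fails for integer coefficients of arbitrarily slow unbounded
growth.
\end{abstract}

\section{Introduction}

A classifier that watches a stream of events has only finitely many answers
to give. Suppose, for instance, that the history of a user account is a word
in three events: a login, a failed login, and a change of password. A
classifier marks each history as safe or compromised, and the compromised
histories form a language. We can ask how much must be stored about an
account in order to reproduce these marks. There are two classical ways of
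saying that a finite amount is enough.

Let $A$ be a finite alphabet of events, $\w{A}$ the set of words, and $k$ a
field of characteristic zero. A formal series is a function
$p:\w{A}\longrightarrow k$, and we identify a language with its
characteristic function. The first finiteness condition gives a finite set of
states.

\begin{theorem}[Myhill--Nerode]
A language $L$ is accepted by a finite automaton if and only if it has
finitely many quotients $\{\,w\mid uw\in L\,\}$, $u\in\w{A}$.
\end{theorem}

We call such languages {\em rational}. The second condition gives a state
space of finite dimension, on which the events act as vector fields. The
terms are defined in Section~2.

\begin{theorem}[\cite{Fliess}, \cite{GL92},
{\cite[Theorem 3.3]{GL09}}]\label{fgl}
A formal series has finite Lie rank if and only if it is differentially
produced by a pair $(R,f)$ with $R\cong k[[x_1,\ldots,x_n]]$ for some $n$.
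\end{theorem}

Grossman and Larson \cite{GL09} present the second theorem as an analogue of
the first, suited to data mining. They note that a language is a formal
series. The series realized by their classifiers record the fraction of a
finite set of accounts that is labeled correctly, so these too are
{\em finitely valued}: they have finitely many distinct coefficients. This
suggests applying the second theorem to the objects of the first.
{\em Which languages, and which finitely valued series, have finite Lie
rank?}

Rational languages do. So does every {\em commutative\/} language, in which
membership depends only on the number of occurrences of each letter. Beyond
these the answer is less evident. It will turn out that the language of words
$ba^n$ with $n$ prime has finite Lie rank, while its mirror image does not,
and neither does $\{\,a^nb^n\mid n\ge0\,\}$.

Our main result, Theorem~\ref{main}, is that a finitely valued series has
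finite Lie rank exactly when it is a linear combination of series
\[
K_0\cdot\Bigl(C_1\sh\bigl(K_1\cdot(C_2\sh\cdots(C_t\sh K_t)\cdots)\bigr)\Bigr).
\]
Here $A=B_0\supsetneq B_1\supsetneq\cdots\supsetneq B_t$, each $K_i$ is a
rational language over $B_i$, each $C_i$ is a commutative language over
$B_{i-1}\setminus B_i$, and the two products are concatenation and shuffle.
An equivalent condition has the form of the Myhill--Nerode condition: the
quotients of the series span a finitely generated module over the ring of
commutative series. It follows that, over $\bbR$, the arbitrary formal vector
fields of Theorem~\ref{fgl} can be replaced by a system
\begin{equation}\label{system}
\dot z_a=u_a\quad(a\in A),\qquad
\dot x=\sum_{a\in A}u_a\,M^a(z)\,x,\qquad
y=\sum_i f_i(z)\,x_i,
\end{equation}
with inputs $u_a$ and entire coefficients. Its solutions exist for all time.
Its only nonlinearity is its dependence on the counters $z_a$.

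Section~2 fixes notation. Section~3 proves a finiteness theorem, which gives
a criterion for an arbitrary series to be rational. Section~4 proves the main
theorem. Section~5 applies it to classifiers and languages. Section~6 shows
that no growth condition allowing unbounded coefficients can replace the
hypothesis that the series is finitely valued.

Lie rank is due to Fliess \cite{Fliess}; see also Reutenauer \cite{Reut}.
That work, and the recent work of Beauchard, Le Borgne and Marbach
\cite{BLM}, produces formal or local analytic realizations. Clemente
\cite{Clemente} characterizes the series of polynomial systems. Hristov,
Ilchev, Nedelcheva and Zlatanov \cite{HINZ} study the Banach space spanned by
the quotients of a language, and obtain conditions equivalent to rationality.
We know of no earlier description of the languages of finite Lie rank.

Two ideas in the proof are borrowed. Section~3 adapts the theorem of Fernando
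\cite{Fernando} and Kac \cite{Kac} that the elements of a finite dimensional
Lie algebra which act locally finitely on a module form a subalgebra. It uses
the standard method of good filtrations. Lemma~\ref{central} turns a
congruence modulo a large prime into an equality between finitely valued
series. Kari and Szabados use this device for commuting variables
\cite[Lemma 7]{KS}.

\section{Preliminaries}

Let $U=k\w{A}$ be the free associative algebra on $A$, with the bialgebra
structure in which the letters are primitive. Its space $P(U)$ of primitive
elements is the Lie algebra generated by the letters. For $B\subseteq A$ put
$U_B=k\w{B}$. If $w$ is a word, $w|_B$ is the word obtained by deleting the
letters outside $B$, and $\Psi(w)\in\bbN^A$ lists the number of occurrences
of each letter. The empty word is $1$.

Formal series are the elements of $U^*$. A series is {\em over $B$\/} if it
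vanishes outside $\w{B}$. The commutative product on $U^*$ dual to the
coproduct is the shuffle product $\sh$. If $c$ and $q$ are over disjoint
alphabets $E$ and $B$, then $c\sh q$ is over $E\cup B$, and
\[
(c\sh q)(w)=c(w|_E)\,q(w|_B)\qquad\mbox{for }w\in\w{E\cup B}.
\]
The concatenation product is $(p\cdot q)(w)=\sum_{w=ts}p(t)q(s)$. Products of
languages are always taken as series, so they count factorizations.

The algebra $U$ acts on $U^*$ on the left and on the right by
\[
(u\lact p)(w)=p(wu),\qquad (p\ract u)(w)=p(uw).
\]
On either side, primitive elements act as derivations of $\sh$. A series $p$
is {\em rational\/} if $U\lact p$ is finite dimensional. For languages this
agrees with the usage of Section~1. Sorting factorizations by the position of
the cut gives, for series $K$ and $q$, $u\in U$ and $a\in A$,
\begin{align}
u\lact(K\cdot q)&\in K\cdot(u\lact q)+U\lact K,\label{leftrule}\\
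(K\cdot q)\ract a&=(K\ract a)\cdot q+K(1)\,(q\ract a).\label{rightrule}
\end{align}

A series $c$ is {\em commutative\/} if $c(w)=c_{\Psi(w)}$ depends only on
$\Psi(w)$. These series form a subalgebra $Z$ of $(U^*,\sh)$. We identify $Z$
with the Noetherian domain $k[[z_a\mid a\in A]]$ by
$c\mapsto\sum_\alpha c_\alpha z^\alpha/\alpha!$. The letter $a$ then acts on
$Z$, from either side, as $\partial/\partial z_a$.

We take the next definition from \cite{GL92,GL09}.

\begin{dfn}
The {\em Lie rank\/} of $p$ is $\dim P(U)\lact p$. Suppose that $R$ is a
commutative algebra with an augmentation $\epsilon$, that $U$ acts on $R$ on
the right with the letters acting as derivations, and that $f\in R$. Then the
series $u\mapsto\epsilon(f\ract u)$ is {\em differentially produced\/} by
$(R,f)$.
\end{dfn}

\begin{dfn}
A series is {\em nested over $B$\/} if it is a rational language over $B$, or
if it has the form $K\cdot(C\sh q)$, where $K$ is a rational language over
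$B$, $q$ is nested over a proper subset $B'$ of $B$, and $C$ is a commutative
language over $B\setminus B'$.
\end{dfn}

\section{A finiteness theorem}

The results of this section need no assumption on coefficients. If $V$ is a
left $U$-module, $a\in A$ and $B\subseteq A$, put
\[
T_a=\{\,v\in V\mid\dim k[a]v<\infty\,\},\qquad T_B=\bigcap_{b\in B}T_b,
\]
with $T_\emptyset=V$.

\begin{theorem}\label{finite}
Let $V$ be a left $U$-module generated by a finite dimensional subspace $V_0$
for which $P(U)V_0$ is finite dimensional. Then
\begin{enumerate}
\item $P(U)v$ is finite dimensional for every $v\in V$, and each $T_a$ is a
submodule;
\item $V$ is Noetherian;
\item if $V_0\subseteq T_A$, then $V$ is finite dimensional.
\end{enumerate}
\end{theorem}

\pf
For $\xi,\eta\in P(U)$ we have $\xi\eta v=\eta\xi v+[\xi,\eta]v$. Hence the
vectors $v$ with $\dim P(U)v<\infty$ form a submodule, which must be $V$. The
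same identity shows that if a finite dimensional subspace $W$ is stable under
a letter $a$, then so is the finite dimensional subspace $W+P(U)W$. Taking
$W=k[a]v$ shows that $T_a$ is a submodule. This proves part~(1).

Put $V_{-1}=0$, and for $m\ge0$ put $V_{m+1}=V_m+P(U)V_m$. Let
\[
G=\bigoplus_{m\ge0}V_m/V_{m-1}.
\]
Each $\xi\in P(U)$ induces an operator $\bar\xi$ of degree one on $G$. These
operators commute, since $[\xi,\eta]V_m\subseteq V_{m+1}$, and they generate
$G$ from $V_0$. In particular $\bar\xi=0$ whenever $\xi V_0=0$, so the
$\bar\xi$ form a finite dimensional space. Thus $G$ is a finitely generated
module over a polynomial ring in finitely many variables. Each submodule of
$V$ has an associated graded submodule of $G$, and strict inclusions are
preserved. This proves part~(2).

For part~(3) consider the subspace
\[
N=\{\,\xi\in P(U)\mid\bar\xi\mbox{ is nilpotent}\,\}.
\]

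\begin{lemma}\label{independent}
The subspace $N$ does not depend on the choice of the finite dimensional
generating subspace $V_0$.
\end{lemma}

\pf
Let $V_0'$ be another choice. There is a $d$ with $V_0'\subseteq V_d$ and
$V_0\subseteq V_d'$, and then $V_m'\subseteq V_{m+d}$ and
$V_m\subseteq V_{m+d}'$ for all $m$. Suppose $\bar\xi^{\,r}=0$ with $r\ge1$,
that is, $\xi^rV_m\subseteq V_{m+r-1}$ for all $m\ge0$. With $j=2d+1$ we get
\[
\xi^{rj}V_m'\subseteq V_{m+d+rj-j}\subseteq V'_{m+rj-1}.
\]
So $\xi$ is nilpotent for the second filtration too, and the lemma follows by
symmetry.

\begin{lemma}\label{normalize}
If $V_0\subseteq T_a$, then $a\in N$ and $[a,N]\subseteq N$.
\end{lemma}

\pf
By Lemma~\ref{independent} we may replace $V_0$ by $k[a]V_0$. Then every
$V_m$ is stable under $a$. Hence $\bar a=0$, and $a$ induces an operator
$\delta$ of degree zero on $G$ with $[\delta,\bar\xi]=\overline{[a,\xi]}$.
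Thus $[\delta,-]$ is a derivation of the commutative algebra generated by the
$\bar\xi$. Apply it $r$ times to an equation $\bar\xi^{\,r}=0$. By the
Leibniz rule, $r!\,\overline{[a,\xi]}^{\,r}$ is a multiple of $\bar\xi$ in
this algebra. So $\overline{[a,\xi]}$ is nilpotent, which proves the lemma.

\medskip

If $V_0\subseteq T_A$, then by Lemma~\ref{normalize} $N$ contains the letters
and is stable under bracketing with them. Hence $N=P(U)$. Now $G$ is
generated from $V_0$ by finitely many commuting nilpotent operators, so $G$
and $V$ are finite dimensional. This finishes the proof of
Theorem~\ref{finite}.

\medskip

Taking $V=U\lact p$ gives a criterion for rationality.

\begin{corollary}
A series $p$ is rational if and only if it has finite Lie rank and
$k[a]\lact p$ is finite dimensional for each letter $a$.
\end{corollary}

\section{The state space of a finitely valued series}

We can now state the main theorem.

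\begin{theorem}\label{main}
For a finitely valued series $p\in U^*$, these four conditions are
equivalent:
\begin{enumerate}
\item $p$ has finite Lie rank;
\item $p$ is a linear combination of series nested over $A$;
\item the $Z$-submodule of $(U^*,\sh)$ generated by $p\ract U$ is finitely
generated;
\item $p$ is differentially produced by a pair $(R,f)$ in which
$R=Z[x_1,\ldots,x_n]$, the augmentation is evaluation at $z=0$ and at some
$x\in k^n$, each letter $a$ acts as
\[
\frac{\partial}{\partial z_a}
+\sum_{i,j}M^a_{ij}(z)\,x_j\,\frac{\partial}{\partial x_i},
\]
and $f=\sum_if_i(z)x_i$, with $M^a_{ij},f_i\in Z$.
\end{enumerate}
The coefficients in~(2) can be taken in the additive group generated by the
values of $p$. If $k=\bbR$, the power series $M^a_{ij}$ and $f_i$ in~(4) can
be taken to be entire.
\end{theorem}

\pf
Most of the work is in showing that (1) implies (2). Assume (1), and let
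$V=U\lact p$. For this implication we abbreviate $u\lact v$ to $uv$, so that
$v(u)=(uv)(1)$. Theorem~\ref{finite} applies to $V$, and every element of $V$
is finitely valued. Let $\VZ$ be the additive group generated by the series
$wp$, $w\in\w{A}$. Let $I_a$ be the two-sided ideal of $U$ generated by the
$[b,a]$, $b\in A$. Since $a$ is central modulo $I_a$, this ideal contains
$[u,a^n]$ for all $u\in U$ and $n\ge0$.

The first lemma says that each letter is central modulo its own torsion.

\begin{lemma}\label{central}
For every letter $a$ we have $I_aV\subseteq T_a$.
\end{lemma}

\pf
Since $T_a$ is a submodule, it suffices to show that $[b,a]v\in T_a$ for
$b\in A$ and $v\in V$. Put $b_0=b$, $b_{j+1}=[b_j,a]$ and $e_j=b_jv$. All the
$e_j$ lie in the finite dimensional space $W=P(U)v$. The identity
$ba^n=\sum_j\binom nj a^{n-j}b_j$ gives
\begin{equation}\label{binomial}
v_n:=[b,a^n]v=\sum_{j=1}^n\binom nj a^{n-j}e_j.
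\end{equation}

We claim that $v_n\in W$ for every sufficiently large prime $n$. Let $F$ be
the finite set of values of $v$, and let $\Lambda$ be the subring of $k$
generated by $1$ and $F$. Choose a basis $g_1,\ldots,g_r$ of $W$ obtained by
applying iterated brackets of letters to $v$. The $g_i$ and $e_j$ take values
in $\Lambda$. Consider the minors of size $r+1$ of the matrix whose rows are
$g_1,\ldots,g_r,v_n$ and whose columns are indexed by words. The $g_i$ are
finitely valued and $v_n$ takes values in $F-F$. So these minors lie in a
finite set $\Sigma\subseteq\Lambda$ which does not depend on $n$. Since
$e_n\in W$, the minors are unchanged when $v_n$ is replaced by $v_n-e_n$. If
$n$ is prime, (\ref{binomial}) shows that $v_n-e_n$ takes values in
$n\Lambda$. Hence the minors lie in $\Sigma\cap n\Lambda$.

A nonzero $s\in\Lambda$ lies in $n\Lambda$ for only finitely many primes $n$.
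Indeed, by the Nullstellensatz the finitely generated ring $\Lambda[1/s]$ has
a homomorphism to a number field. Its image is integral over
$\mathbb{Z}[1/m]$ for some $m\ge1$. If $s\in n\Lambda$, then $1/n$ is in this
image, so $n$ divides $m$. Therefore all the minors vanish when $n$ is a
large prime, and the claim follows.

The $k[a]$-module $V/T_a$ is torsion free. So the image of $k[a]W$ in it is
free of some finite rank $t$. Write the elements of this image as polynomials
in $a$ with coefficients in $k^t$. The images of the elements of $W$ have
degree at most some $d$. Let the image of $e_j$ be $\sum_{i=0}^da^ie_{j,i}$.
Fix $i$ with $0\le i\le d$. For a large prime $n$, the claim shows that the
coefficient of $a^{n-1+i}$ in the image of $v_n$ is zero. By
(\ref{binomial}) this says that
\[
\sum_{j=1}^{d+1-i}\binom nj e_{j,i+j-1}=0.
\]
The left side is a polynomial in $n$ with infinitely many zeros, and the
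polynomials $\binom nj$ are linearly independent. Hence $e_{1,i}=0$ for every
$i$. Thus $e_1=[b,a]v\in T_a$, which proves the lemma.

\begin{lemma}\label{few}
Let $D\subseteq A$, let $W\subseteq V$ be finite dimensional, and let
$F\subseteq k$ be finite. Then $U_DW\cap T_D$ is finite dimensional, and only
finitely many of its elements have all their values in $F$.
\end{lemma}

\pf
Use Theorem~\ref{finite} with the alphabet $D$. By part~(2), the
$U_D$-submodule $U_DW\cap T_D$ of $U_DW$ is finitely generated. By part~(3),
it is finite dimensional. The elements of a finite dimensional space of
series are determined by their values on some finite set of words, and the
lemma follows.

\medskip

We next sort the letters outside a set $B$ and keep track of the errors. Fix
a total order on $A$. For $\alpha\in\bbN^A$ define the word
\[
m_B(\alpha)=\prod_{c\notin B}c^{\alpha_c},
\]
with the factors in increasing order. For $B\subseteq B'$, a {\em term of
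type $(B,B')$\/} is a function $\alpha\mapsto m_{B'}(\alpha)\phi(\alpha)$
from $\bbN^A$ to $V$, where $\phi$ depends only on the $\alpha_c$ with
$c\in B'\setminus B$ and takes finitely many values, all in
$T_{B'}\cap\VZ$. A sum of terms of one type is a term of that type.

\begin{lemma}\label{sort}
Let $v\in T_B\cap\VZ$ and $a\in A$. Then
\[
a\,m_B(\alpha)\,v=m_B(\alpha+\Psi(a))\,(a|_B)\,v
+\sum_{B'}m_{B'}(\alpha)\,\phi_{v,a,B'}(\alpha)
\]
for all $\alpha$, where $B'$ runs over the sets with $B\subsetneq B'$ and
$a\in B'$, and the summand indexed by $B'$ is a term of type $(B,B')$.
\end{lemma}

\pf
We omit the argument $\alpha$. For $u\in U$ and $D=\{d_1<\cdots<d_r\}$ put
\[
[u;D]=[\cdots[[u,d_1^{\alpha_{d_1}}],d_2^{\alpha_{d_2}}],\ldots,
d_r^{\alpha_{d_r}}],\qquad[u;\emptyset]=u.
\]
This element lies in $I_d$ for each $d\in D$. If $u$ is a word, it is a
signed sum of $2^r$ words. Repeated use of $uy=yu+[u,y]$ gives, for every
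$E\subseteq A$,
\begin{equation}\label{move}
u\,m_E=\sum_{D\subseteq A\setminus E}m_{E\cup D}\,[u;D].
\end{equation}

Suppose $D\ne\emptyset$. Then $[a;D]$ also lies in $I_a$, so by
Lemma~\ref{central}
\[
[a;D]v\in T_{B\cup D\cup\{a\}}\cap\VZ.
\]
The relation $\xi d=d\xi+[\xi,d]$ shows that $P(U)U_D\subseteq U_DP(U)$.
Hence $[a;D]v\in U_D\,P(U)v$. Moreover $[a;D]v$ is a signed sum of $2^{|D|}$
series $wv$ with $w$ a word, so its values lie in a finite set independent of
$\alpha$. By Lemma~\ref{few}, $[a;D]v$ ranges over a finite set as $\alpha$
varies. It depends only on the $\alpha_d$ with $d\in D$.

If $a\in B$, the lemma now follows from (\ref{move}) with $u=a$ and $E=B$.

Let $a\notin B$, and put $E=B\cup\{\,c\mid c<a\,\}$. Write $m_B=m'm_E$. Then
$m_B(\alpha+\Psi(a))=m'a\,m_E$. Expanding $a\,m_B$ and $a\,m_E$ by
(\ref{move}) gives
\[
a\,m_B\,v-m'a\,m_E\,v=\sum_Dm_{B\cup D}\,[a;D]v,
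\]
where $D$ runs over the subsets of $A\setminus B$ that contain a letter
smaller than $a$. A summand with $a\in D$ is a term of the required kind. If
$a\notin D$, put $v'=[a;D]v$, and use (\ref{move}) to carry the factor
$a^{\alpha_a}$ of $m_{B\cup D}$ to the right:
\[
m_{B\cup D}\,v'=\sum_{D'}m_{B'}\,[a^{\alpha_a};D']\,v',
\qquad B'=B\cup D\cup D'\cup\{a\}.
\]
Here $D'$ runs over the sets of letters greater than $a$ and outside
$B\cup D$. By Lemma~\ref{central}, $[a^{\alpha_a};D']v'$ lies in
$T_{B'}\cap\VZ$. It also lies in $U_{D'\cup\{a\}}v'$ and is a signed sum of
$2^{|D'|}$ series $wv'$. There are finitely many possible $v'$, so
Lemma~\ref{few} shows that $[a^{\alpha_a};D']v'$ ranges over a finite set. It
depends only on the $\alpha_c$ with $c\in B'\setminus B$. This proves the
lemma.

\medskip

Call $w=ts$ a {\em $B$-factorization\/} if $s$ is empty or begins with a
letter of $B$. The map $(t,s)\mapsto(t|_B,s|_B)$ is a bijection from the
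$B$-factorizations of $w$ to all the factorizations of $w|_B$. For a series
$q$ over $B$ and $v\in T_B\cap\VZ$, define a series over $A$ by
\[
\Theta_{B,q,v}(w)=\sum_{w=ts}q(s|_B)\;v\bigl(t\,m_B(\Psi(s))\bigr),
\]
where the sum is over $B$-factorizations.

\begin{lemma}\label{expand}
Suppose that $K\cdot q$ is nested over $B$ for every rational language $K$
over $B$. Then $\Theta_{B,q,v}$ is a linear combination of series nested over
$A$, whose coefficients are values of elements of $\VZ$.
\end{lemma}

\pf
We use descending induction on $|B|$. By Lemma~\ref{few}, the set
$O=\w{B}v\subseteq T_B\cap\VZ$ is finite. The monoid $\w{B}$ acts on this
finite set, so for $o\in O$ the language
\[
K_o=\{\,t\in\w{B}\mid tv=o\,\}
\]
is rational. Thus $q_o=K_o\cdot q$ is nested over $B$. By the bijection
above, for every word $y$,
\begin{equation}\label{collect}
q_o(y|_B)=\sum q(s|_B),
\end{equation}
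where the sum is over the $B$-factorizations $y=ts$ with $(t|_B)v=o$.

Apply Lemma~\ref{sort} once for each letter of a word $t$, from right to
left. This gives
\begin{align*}
t\,m_B(\alpha)\,v={}&m_B(\alpha+\Psi(t))\,(t|_B)\,v\\
&+\sum_{t=t''at'}\;\sum_{B'}t''\,m_{B'}(\alpha+\Psi(t'))\,
\phi_{(t'|_B)v,\,a,\,B'}(\alpha+\Psi(t')).
\end{align*}
Put $\alpha=\Psi(s)$, evaluate at the empty word, multiply by $q(s|_B)$, and
sum over the $B$-factorizations $w=ts$. Using (\ref{collect}) with $y=w$ and
with $y=t's$, we obtain
\begin{align*}
\Theta_{B,q,v}(w)={}&\sum_oq_o(w|_B)\;o\bigl(m_B(\Psi(w))\bigr)\\
&+\sum_{o,a,B'}\;\sum_{w=t''ay}q_o(y|_B)\;
\bigl(\phi_{o,a,B'}(\Psi(y))\bigr)\bigl(t''m_{B'}(\Psi(y))\bigr).
\end{align*}

For each of the finitely many values $\lambda$ of $o$, let $C_{o,\lambda}$ be
the commutative language of words $s\in\w{A\setminus B}$ with
$o(m_B(\Psi(s)))=\lambda$. The first sum is the value at $w$ of
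$\sum_{o,\lambda}\lambda\,(C_{o,\lambda}\sh q_o)$. If $B\neq A$, each
$C_{o,\lambda}\sh q_o=\{1\}\cdot(C_{o,\lambda}\sh q_o)$ is nested over $A$.
If $B=A$, the first sum is $\sum_oo(1)q_o(w)$ and the second sum is empty.

In the second sum fix $o$, $a$ and $B'$, and fix one of the finitely many
values $v'$ of $\phi=\phi_{o,a,B'}$. Put
\[
C=\{\,s\in\w{B'\setminus B}\mid\phi(\Psi(s))=v'\,\},\qquad
q'=\{a\}\cdot(C\sh q_o).
\]
The language $C$ is commutative, and $\phi(\Psi(y))=v'$ if and only if
$y|_{B'\setminus B}\in C$. Since $a\in B'$, the factorization $w=t''(ay)$ is
a $B'$-factorization, and $m_{B'}(\Psi(y))=m_{B'}(\Psi(ay))$. For any
$B'$-factorization $w=ts$ in which $s$ does not begin with $a$, we have
$q'(s|_{B'})=0$. So the summands with $\phi(\Psi(y))=v'$ add up to
$\Theta_{B',q',v'}(w)$. If $K$ is a rational language over $B'$, then
$K\cdot q'=(Ka)\cdot(C\sh q_o)$ is nested over $B'$. The induction hypothesis
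therefore applies to $\Theta_{B',q',v'}$, and the lemma is proved.

\medskip

Since $p=\Theta_{\emptyset,\{1\},p}$, Lemma~\ref{expand} shows that (1)
implies (2), with coefficients as stated.

We next show that (2) implies (3). Let $Z_0\subseteq Z$ be the subalgebra
generated by the commutative languages. It is stable under $\ract$. Let
$\mathcal{E}$ be the set of series which lie in some finitely generated
$Z_0$-submodule of $U^*$ that is stable under $\ract$. Because the letters
act as derivations, stability need only be checked on generators. The set
$\mathcal{E}$ is a $Z_0$-module, and it contains the rational languages.
Suppose that $q\in\mathcal{E}$ and that $K$ is a rational language. Adjoin
the finitely many series $(K\ract w)\cdot q$, $w\in\w{A}$, to a stable
finitely generated module containing $q$. By (\ref{rightrule}) the result is
stable, so $K\cdot q\in\mathcal{E}$. Hence $\mathcal{E}$ contains all linear
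combinations of nested series. For such a series $p$, the space $p\ract U$
lies in a finitely generated $Z$-module. As $Z$ is Noetherian, (3) follows.

Assume (3). The module in (3) is stable under $\ract$. Let $p_1,\ldots,p_n$
generate it, and write
\[
p=\sum_if_i\sh p_i,\qquad p_i\ract a=\sum_jM^a_{ij}\sh p_j.
\]
Let the letters act on $R=Z[x_1,\ldots,x_n]$ as in (4). The $Z$-algebra map
$\rho:R\longrightarrow U^*$ with $\rho(x_i)=p_i$ commutes with $\ract$ and
sends $f$ to $p$. With $\epsilon(r)=\rho(r)(1)$ we get
$\epsilon(f\ract u)=p(u)$, which is (4). If we use instead the generators of
the $Z_0$-module of the preceding paragraph, then $M^a_{ij}$ and $f_i$ can be
chosen in $Z_0$. For $k=\bbR$ the elements of $Z_0$ are entire, since the
power series of a commutative language is dominated by $\exp\sum_az_a$.

That (4) implies (1) is a case of \cite[Theorem 3.3]{GL09}. For
$\xi\in P(U)$ we have $(\xi\lact p)(u)=\epsilon((f\ract u)\ract\xi)$. This
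depends linearly on the functional $r\mapsto\epsilon(r\ract\xi)$, which
vanishes on the ideal $(\Ker\epsilon)^2$ of finite codimension in $R$. This
finishes the proof of Theorem~\ref{main}.

\begin{rmk}\label{general}
{\rm
Only the implication from (1) to (2) used the hypothesis that $p$ is finitely
valued. For any series, (4) also implies (3). Indeed, the map sending
$r\in R$ to the series $u\mapsto\epsilon(r\ract u)$ is a $Z$-algebra map that
commutes with $\ract$, and $f$ lies in the stable module $\sum_iZx_i$.
}
\end{rmk}

\begin{rmk}
{\rm
For $k=\bbR$, the vector fields in (4) are those of the
system~(\ref{system}). We do not claim that its dimension is minimal. Also, a
nested series counts factorizations and may be unbounded. We do not know
whether the individual nested series in (2) can always be chosen finitely
valued.
}
\end{rmk}

\section{Classifiers and languages}

We first return to the setting of \cite[Section 4]{GL09}. Let $\w{A}$ act on
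the right on a set $X$ of profiles, and let $f:X\longrightarrow\mathcal{L}$
be a classifier with a finite set of labels. Each account $i$ in a finite set
$\mathcal{I}$ has a label $\ell_i$ and a profile $x_i$. The labeled event
$(i,\ell,s)$ changes these to $\ell$ and $x_i\cdot s$. The realized series
$p$ records the fraction of accounts on which $f$ agrees with the label.
Grossman and Larson call $p$ {\em regular\/} if each of the series
$p_{(i,\ell)}(s)=p((i,\ell,s))$ has finite Lie rank.

\begin{corollary}
The realized series $p$ is regular if and only if each language
$L_{i,\ell}=\{\,s\mid f(x_i\cdot s)=\ell\,\}$ is an integer linear
combination of nested series.
\end{corollary}

\pf
We have $|\mathcal{I}|\,p_{(i,\ell)}(s)=n_i+L_{i,\ell}(s)$, where $n_i$ is
the number of $j\ne i$ with $f(x_j)=\ell_j$. A constant function on $\w{A}$
has Lie rank at most one. Now apply Theorem~\ref{main} to $L_{i,\ell}$.

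\medskip

The next two corollaries compare Lie rank with the Myhill--Nerode condition.
The first says that, once the number of events of each kind in a suffix is
known, a bounded amount of further information determines its effect.

\begin{corollary}
Let $p$ be finitely valued and of finite Lie rank. Write $w\sim w'$ if
$p(uw)=p(uw')$ for all words $u$. There is a constant $N$ such that, for each
$\alpha\in\bbN^A$, the words with $\Psi(w)=\alpha$ lie in at most $N$
equivalence classes.
\end{corollary}

\pf
Let $d(q)$ be the supremum over $\alpha$ of the dimension of the span of the
$w\lact q$ with $\Psi(w)=\alpha$. It is subadditive, and finite for rational
$q$. By (\ref{leftrule}), $d(K\cdot q)\le d(q)+\dim U\lact K$. If $C$ and $q$
are over disjoint alphabets $E$ and $B$, then
\begin{equation}\label{split}
w\lact(C\sh q)=(w|_E\lact C)\sh(w|_B\lact q)
\end{equation}
for $w\in\w{E\cup B}$, and $w\lact(C\sh q)=0$ for all other words. So
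$d(C\sh q)\le d(q)$ when $C$ is commutative. By Theorem~\ref{main}, $d(p)$ is
finite. A space of series of dimension $d$ contains at most $|F|^d$ series
with values in a finite set $F$. Taking for $F$ the set of values of $p$
proves the corollary.

\begin{corollary}\label{two}
Let $A=\{a,b\}$ and let $p$ be finitely valued. Write $u\approx u'$ if the
series $p\ract u-p\ract u'$ is commutative. Then $p$ has finite Lie rank if
and only if the right invariant equivalence relation $\approx$ on words has
finitely many classes.
\end{corollary}

\pf
Put $I=I_a=I_b$. A series is commutative exactly when it vanishes on $I$. So
$u\approx u'$ if and only if every series in $I\lact p$ has the same value at
$u$ and at $u'$. These series are finitely valued. Hence $\approx$ has
finitely many classes if and only if $I\lact p$ is finite dimensional. In
that case $p$ has finite Lie rank, because $P(U)\subseteq ka+kb+I$.
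Conversely, if $p$ has finite Lie rank, then $I\lact p\subseteq T_A$ by
Lemma~\ref{central}, and $T_A$ is finite dimensional by Lemma~\ref{few}.

\begin{rmk}
{\rm
For $\{\,a^nb^n\mid n\ge0\,\}$, and for the language of balanced parentheses,
the continuations $ab^{m+1}$ and $b^{m+1}a$ show that $a^m\not\approx a^n$
when $m\ne n$. Both languages therefore have infinite Lie rank.

Let $E\subseteq\bbN$ be a set that is not eventually periodic. The language
$\{\,ba^n\mid n\in E\,\}$ is nested. For its mirror image
$\{\,a^nb\mid n\in E\,\}$, compare the continuations $a^jb$ and $ba^j$. If
$a^m\approx a^n$, they show that $m+j\in E$ exactly when $n+j\in E$, for all
$j\ge1$, and so $m=n$. Thus the mirror image has infinite Lie rank, although
it is the intersection of a rational language and a commutative one.
}
\end{rmk}

Since Lie rank is not symmetric, it is natural to impose it on both sides.
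The nesting then disappears.

\begin{theorem}
For a finitely valued series $p$, these three conditions are equivalent:
\begin{enumerate}
\item both $P(U)\lact p$ and $p\ract P(U)$ are finite dimensional;
\item the letters generate a finite dimensional Lie algebra of operators on
$V=U\lact p$;
\item $p$ is a finite sum of series $c\sh r$, where $c$ is commutative, $r$
is rational, and $c$ and $r$ are over disjoint alphabets.
\end{enumerate}
\end{theorem}

\pf
Assume (3). The elements of $[P(U),P(U)]$ that annihilate each of the spaces
$U\lact r$ form a subspace of finite codimension in $P(U)$. They annihilate
$Z$, and hence the sum of the spaces $Z\sh(U\lact r)$, which contains $V$.
This gives (2). If $\xi$ annihilates $V$, then $\xi\lact p=0$ and
$p\ract\xi=0$. So (2) implies (1).

Assume (1), and fix a letter $a$. We claim that for each nested series $q$
there is a nonzero $\pi\in k[a]$ with $\pi I_a\lact q=0$. For rational $q$,
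take the minimal polynomial of $a$ on $U\lact q$. Suppose $\pi$ works for a
series $q$ over $B$. Then $\pi I_a\lact(K\cdot q)\subseteq U\lact K$ by
(\ref{leftrule}), so a multiple of $\pi$ works for $K\cdot q$. Next let $C$
be commutative over an alphabet disjoint from $B$, and let $u$ and $u'$ be
words. By (\ref{split}), $u[b,a]u'$ annihilates $C\sh q$ unless $a,b\in B$.
If $a,b\in B$, then $\pi u[b,a]u'$ annihilates it, again by (\ref{split}).
This proves the claim.

By (1), Theorem~\ref{main} applies to $p$ and to its mirror image.
Multiplying the polynomials given by the claim, we find a nonzero
$\pi\in k[a]$ such that $p$ vanishes on the two-sided ideals $U\pi I_a$ and
$I_a\pi U$. These ideals therefore annihilate $V$. Put $\theta=\pi^2$. For
every letter $b$, the element $[\theta,b]=\pi[\pi,b]+[\pi,b]\pi$ annihilates
$V$. So $\theta$ acts as a module endomorphism on every quotient $Q$ of $V$.
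Since $Q$ is Noetherian, $\Ker\theta^n=\Ker\theta^{2n}$ for some $n\ge1$.
Then $\Ker\theta^n\cap\theta^nQ=0$, and $Q$ embeds in
\[
Q/\Ker\theta^n\;\oplus\;Q/\theta^nQ.
\]
On the first summand $a$ commutes with all of $U$. On the second it satisfies
a nonzero polynomial.

Doing this for each letter in turn embeds $V$ in a direct sum of quotients
$Q_B$, $B\subseteq A$. On $Q_B$ the letters of $B$ satisfy nonzero
polynomials and the other letters commute with $U$. Let $v_B$ be the image of
$p$ in $Q_B$. Extend evaluation at the empty word from $V$ to a functional
$\sum_B\lambda_B$ on the direct sum. Then
\[
p(w)=\sum_B\lambda_B\bigl(m_B(\Psi(w))\,(w|_B)\,v_B\bigr).
\]
By Theorem~\ref{finite}, $U_Bv_B$ has a finite basis $\{e_j\}$. Write
$tv_B=\sum_jr_j(t)e_j$ for $t\in\w{B}$, and put
$c_j(s)=\lambda_B(m_B(\Psi(s))e_j)$ for $s\in\w{A\setminus B}$. The $r_j$ are
rational, the $c_j$ are commutative, and the summand indexed by $B$ is
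$\sum_jc_j\sh r_j$. This gives (3).

\section{Series with unbounded coefficients}

We close by showing that Theorem~\ref{main} does not extend to integer series
of slow growth, however slow.

\begin{theorem}
Let $A=\{a,b,c\}$, and let $g:\bbN\longrightarrow\bbN$ be nondecreasing and
unbounded. There is a series $p$ of Lie rank at most three, with integer
coefficients $0\le p(w)\le g(|w|)$, which satisfies none of conditions (2),
(3) and (4) of Theorem~\ref{main}.
\end{theorem}

\pf
Let $h$ be the language $\{ab\}$. Its $n$th shuffle power is supported on
words of length $2n$, and its coefficients are integers between $0$ and
$(2n)!$. Substituting $h$ for $y$ therefore defines a $Z$-algebra map
$\sigma:Z[[y]]\longrightarrow(U^*,\sh)$, which respects $y$-adically
convergent sums.

This map is injective. Indeed, the derivation $[a,b]\lact{}$ annihilates $Z$
and sends $h$ to the unit $\{1\}$. So $\Ker\sigma$ is stable under
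$\partial_y$. If $F\in\Ker\sigma$, the identity
$F|_{y=0}=\sum_m(-y)^m\partial_y^mF/m!$ shows that $F|_{y=0}=0$. Applying
this to all the derivatives of $F$ gives $F=0$.

Choose integers $N_0<N_1<\cdots$ with $g(N_n)\ge(2n)!$ and
$N_{n+1}-N_n\to\infty$. Put
\[
G=\sum_{n\ge0}\frac{z_c^{N_n}}{N_n!}\,y^n,\qquad p=\sigma(G).
\]
The series $z_c^{N_n}/N_n!$ is the language $\{c^{N_n}\}$. So the $n$th
summand of $p$ is supported on words of length $N_n+2n$ and has integer
coefficients between $0$ and $(2n)!$. This gives the bound on $p$. For
$\xi\in P(U)$,
\[
\xi\lact p=\sigma(\partial_{z_c}G)\sh(\xi\lact z_c)
+\sigma(\partial_yG)\sh(\xi\lact h).
\]
Here $\xi\lact z_c$ is a multiple of $\{1\}$, and $\xi\lact h$ lies in the
span of $\{1\}$ and $\{a\}$. So the Lie rank of $p$ is at most three.

By Remark~\ref{general} it remains to show that (3) fails. Since
$h\ract a=z_b$, we have $p\ract a^j=\sigma(z_b^j\,\partial_y^jG)$. If (3)
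held, these series would be linearly dependent over the domain $Z$. As
$\sigma$ is injective, there would be a relation
$\sum_{j=i}^m\kappa_j\partial_y^jG=0$ with $\kappa_j\in Z$ and
$\kappa_i\ne0$. Taking the coefficient of $y^n$ gives
\[
\sum_{j=i}^m\frac{(n+j)!}{n!\,N_{n+j}!}\,\kappa_j\,z_c^{N_{n+j}}=0.
\]
It follows that $\kappa_i$ is divisible by $z_c^{N_{n+i+1}-N_{n+i}}$ for
every $n$. Hence $\kappa_i=0$, a contradiction. This proves the theorem.

\end{document}
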